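# Lower Bounds for Linear Dimension Reduction in Poisson Factor Inverse Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Poisson factor inverse regression replaces $p$ counts by $q+1$ linear scores when the response is scalar and there are $q$ latent factors. This article determines how far that number can be lowered. We assume known parameters, a bounded continuous response, Gaussian factors, and loadings drawn from a continuous positive density on a box. Scores are read with a small perturbation, and the forward link is arbitrary. As $p$ diverges, exactly $q+1$ scores are needed for efficient prediction, whereas exactly two are needed for mean squared error of order $1/p$. When zero is interior to the support of the factor loadings, the best single score has error of order $p^{-1}(\ln p/\ln\ln p)^q$, and the leading constant is obtained. When these loadings are positive and bounded away from zero, the loss exceeds every power of $\ln p$. Under a slightly stronger condition on the perturbation, feature-wise Lipschitz transformations of the counts do not restore the rate. If instead the loadings take finitely many values in general position, $q$ scores attain no polynomial rate.

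**KEYWORDS:** Christoffel function; Count data; Factor analysis; Structural dimension; Sufficient dimension reduction

## 1. Introduction

High-dimensional counts are often summarized by a few weighted sums before they are related to an outcome. Sentiment scores for documents and expression signatures for cells are familiar examples. Counts also vary with latent factors unrelated to the outcome, so a useful summary has to separate the two sources of variation.

Model-based inverse regression derives such summaries from the law of the predictors given the response. If this law is Gaussian, with constant covariance and a mean that is linear in a scalar response, one linear score is sufficient (Cook and Forzani 2008). Gaussian latent factors change the weights of that score but do not add further scores. Cook, Forzani, and Rothman (2012) studied Gaussian reductions when information accumulates over many predictors. For counts, linear sufficient reductions were obtained by Cook and Li (2009) and Taddy (2013), and Pang, Zhao, and Wang (2024) added latent factors.

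Wang et al. (2025) introduced the Poisson factor inverse regression model. Their Proposition 5 gives a minimal sufficient reduction of dimension $q+d$, where $q$ is the number of factors and $d$ is the number of response functions. They take $d=1$ for regression and select $q$ by data thinning. Thus each factor adds a score in the Poisson model, although it adds none in the Gaussian model.

Whether the additional scores are needed does not follow from sufficiency. To our knowledge, the prediction error attainable with fewer scores has not been determined. Minimax lower bounds in this area, such as that of Huang, Tian, and Lin (2023), concern the estimation of a dimension-reduction subspace. The loss studied here is present even when every parameter is known.

In this article, we answer the question for $d=1$, Gaussian factors, loadings with a continuous positive density on a box, and scores read to finite precision. The answer has three parts.

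1. The dimension $q+1$ cannot be lowered without losing asymptotic efficiency.
2. It can be lowered to two, for every fixed $q$, at the cost of a constant factor.
3. Lowering it to one costs a diverging factor. For centered loadings, this factor is asymptotic to a constant times $(\ln p/\ln\ln p)^q$, and we identify the constant.

Two further lower bounds cover transformed counts and loadings with finitely many values.

Several ingredients are borrowed. The best single score uses a high-order Legendre kernel, as in Gasser, Müller, and Mammitzsch (1985). Matching such a construction with a dual lower bound is a standard theme in functional estimation (Donoho and Liu 1991; Polyanskiy and Wu 2019). The scale $\ln p/\ln\ln p$ is familiar from Poisson empirical Bayes problems (Polyanskiy and Wu 2021). We also use the van Trees inequality (Gill and Levit 1995) and a leave-one-out expansion in the manner of Stein (1972). The main new step shows that, whatever the link, the mean of an accurate score must be nearly constant in the factors. This forces many moments of its weights to be small.

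## 2. Linear Scores for Multivariate Count Data

Let $Y$ be the response, $f\in\mathbb R^q$ the factors, and $X=(X_1,\dots,X_p)^\top$ the counts of a new observation, with $q\ge1$ fixed. Write $Z=(Y,f)$. Given $Z=z=(y,f)$, the counts are independent, and

$$
\begin{cases}
X_j\sim \text{Poisson}\{\lambda_j(z)\},\\
\lambda_j(z)=\exp(\alpha_j+b_jy+l_j^\top f)=\exp(\alpha_j+t_j^\top z),
\end{cases}\tag{1}
$$

where $t_j=(b_j,l_j)\in\mathbb R^{q+1}$. This is model (2) of Wang et al. (2025) with $s_y=y$, and their reduction is $\sum_j t_jX_j$.

For counts, exact sufficiency places no useful restriction on dimension, for an elementary reason.

**Proposition 1.** If the coordinates of $a\in\mathbb R^p$ are linearly independent over the rationals, then $Y\perp\!\!\!\perp X\mid a^\top X$.

Indeed, $x\mapsto a^\top x$ is one-to-one on $\mathbb Z^p$. Such a score stores the data in its trailing digits. To exclude this, we add a small perturbation and define

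$$
R_r=\inf_{A,\,g}\ \mathbb E\{g(A^\top X+\eta W)-Y\}^2 .\tag{2}
$$

Here $A$ ranges over $p\times r$ matrices with $A^\top A=I_r$, the link $g$ is any measurable function, and $W\sim N(0,I_r)$ is independent of $(X,Z)$. The Poisson noise in each score has standard deviation of order one, so $\eta$ measures precision relative to that noise. The benchmark is the full-data risk $R_X=\mathbb E\operatorname{var}(Y\mid X)$.

We use the following conditions.

(C1) $Y$ takes values in $[-1,1]$, where it has a positive, continuously differentiable density. The vector $f\sim N(0,I_q)$ is independent of $Y$.

(C2) The pairs $(\alpha_j,t_j)$ are iid, and $\alpha_j$ is bounded. For some $\kappa\ge0$, the measure $\mathbb E\{e^{\alpha_j}1(t_j\in\cdot)\}$ has a density $w$ that is continuous and positive on
$$\mathcal T=[-1,1]\times[\kappa-1,\kappa+1]^q$$
and zero elsewhere.

(C3) $\eta=\eta_p\to0$ and $\ln(1/\eta)=o(\ln p)$.

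Standard normal factors and uniform loadings with $\kappa=0$ are the choices in Example 1 of Wang et al. (2025). When $\kappa>1$, each factor moves all features in the same direction. Risks are conditional on the parameters, and limits under (C2) hold for almost every parameter sequence.

Both $A$ and $g$ may depend on the true parameters. The lower bounds therefore cover scores and links learned from an independent training sample of any size.

The lower bounds of Section 3 also hold without any perturbation if the link has Lipschitz constant $L_p\le p^{-1/2+o(1)}$. This is the natural scale, since informative scores have a range of order $\sqrt p$. To see this, take $\eta^{-1}=(1+\sqrt pL_p)\ln p$, which changes the root mean squared error by $o(p^{-1/2})$.

## 3. Determining the Number of Scores

### 3.1. A Single Score

Let $m=\ln p/\ln\ln p$, and define

$$
V=\inf_{0\ne\psi\in L^2[-1,1]}V(\psi),\qquad
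V(\psi)=\mathbb E\left[\frac{\int_{-1}^1\psi(b)^2e^{bY}w(b,0)^{-1}\,db}{\{\int_{-1}^1 b\,\psi(b)e^{bY}\,db\}^2}\right]
$$

for $\kappa<1$. The choice $\psi(b)=b$ shows that $V<\infty$, and the Cauchy–Schwarz inequality shows that $V>0$.

**Theorem 1.** Assume that Conditions (C1)–(C3) hold, and let $p\to\infty$.

(a) If $\kappa<1$, then
$$
R_1=\frac{V+o(1)}{q!\,\pi^q(1-\kappa^2)^{q/2}}\cdot\frac1p\left(\frac{\ln p}{\ln\ln p}\right)^q .
$$

(b) If $\kappa=1$, then $R_1\asymp m^{2q}/p$.

(c) If $\kappa>1$, then $R_1=p^{-1}\exp[\{2\operatorname{arccosh}\kappa+o(1)\}m]$.

In a Gaussian linear model, the factors are removed by the $q$ constraints $\sum_ja_jl_j=0$. Under the log link, weighted moments of the $l_j$ must nearly cancel up to degree about $m$. The least variance compatible with these constraints is governed by the Christoffel function of the factor loadings at the origin.

When $\kappa<1$, the resulting score concentrates on features that the factors barely affect, and their effective number is of order $p/m^q$. When $\kappa>1$, there are no such features, and the score has to extrapolate to $l=0$.

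### 3.2. Several Scores

Index the coordinates of $z$ by $0,1,\dots,q$, with $y$ in position $0$. Let

$$
H(z)=\int_{\mathcal T}tt^\top e^{t^\top z}w(t)\,dt,\qquad V_*=\mathbb E\,[H(Z)^{-1}]_{00}.
$$

**Theorem 2.** Assume that Conditions (C1)–(C3) hold. As $p\to\infty$,

(a) $pR_X\to V_*$ and $pR_{q+1}\to V_*$, the latter limit being attained by the span of the scores $\sum_jt_jX_j$;

(b) $\liminf pR_q>V_*$;

(c) $\limsup pR_2<\infty$.

Parts (a) and (b) show that the dimension used by Wang et al. (2025) is the smallest one that permits efficient prediction. Part (c) and Theorem 1 show that two is the smallest dimension that permits the rate $1/p$. The two scores are weighted so that the factors multiply both means by nearly the same amount, which cancels in their ratio. This construction still uses the loadings of all $q$ factors.

## 4. Transformed Counts and Clustered Loadings

Counts are commonly replaced by $\ln(1+X_j)$ or $\sqrt{X_j}$ before a score is formed. One might hope that a suitable transformation recovers the Gaussian behavior. Define

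$$
R_{\rm add}=\inf\ \mathbb E\Big[g\Big\{\sum_j\varphi_j(X_j)+\eta W\Big\}-Y\Big]^2 .
$$

The infimum is over measurable $g$ and real functions $\varphi_j$ whose Lipschitz constants $s_j$ satisfy $\sum_js_j^2\le1$.

**Theorem 3.** Assume that Conditions (C1)–(C3) hold and that $\ln(1/\eta)=O(\ln\ln p)$. Then
$$\liminf_{p\to\infty}\ pR_{\rm add}/(\ln\ln p)^{2q}>0 .$$

The next theorem shows that Theorem 2(c) depends on the loadings being spread out. It applies when the features fall into finitely many modules with common loadings.

**Theorem 4.** Assume that Condition (C1) holds and that the $\alpha_j$ are uniformly bounded. Suppose that every $t_j$ belongs to a fixed set of $K\ge q+1$ distinct points, and that the factor-loading parts of any $q$ of these points are linearly independent. Then there is $c>0$ such that $R_q\ge c\eta^4$ for all $p\ge q$ and $0<\eta\le1$.

Thus $q$ scores are inconsistent at fixed precision, and have error at least $p^{-o(1)}$ under (C3). If the $K$ points span $\mathbb R^{q+1}$ and each carries a proportion of the features bounded away from zero, the proof of Theorem 2(a) still gives $R_{q+1}=O(1/p)$.

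## 5. Discussion

Under (C1)–(C3), the required dimension depends on what is asked of the reduction. Consistency needs one score, the optimal rate needs two, and efficiency needs $q+1$. In Gaussian inverse regression, one score is already sufficient.

The results have several limitations. First, the upper bounds treat the parameters, including $w$, as known, and we have not determined the training sample size needed to attain them. Second, the $o(1)$ terms in Theorem 1 may decay very slowly, so the formulas should not be read as numerical approximations at moderate $p$. Third, we do not know whether Theorem 3 is sharp. For $\kappa<1$, our results place $pR_{\rm add}$ between the orders $(\ln\ln p)^{2q}$ and $(\ln p/\ln\ln p)^q$. Categorical responses and a diverging number of factors are not covered.

## Supplementary Materials: Proofs of Theoretical Results

Constants $c,C>0$ do not depend on $p$, and may change from line to line. In the lower bounds, they do not depend on the scores or the link, and links are clipped to $[-1,1]$. Write $T_k(x)=\sum_{i\le k}x^i/i!$, and note that $C^m=p^{o(1)}$ and $m^m=p^{1+o(1)}$.

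We use two standard facts about a polynomial of degree $D\ge1$ in a fixed number of variables (Borwein and Erdélyi 1995).

- **Markov's inequality.** On a box with sides of length at least two, each partial derivative is bounded by $D^2$ times the supremum of the polynomial.
- **Coefficient bound.** The absolute values of the coefficients sum to at most $C^D$ times the supremum on a fixed cube.

### A.1. Polynomial Weights

Let $\mathsf L_n$ be the orthonormal Legendre polynomials on $[-1,1]$. For a multi-index $\gamma$, put $\mathsf L_\gamma(l)=\prod_{i=1}^q\mathsf L_{\gamma_i}(l_i-\kappa)$, and define

$$
K_k=\sum_{|\gamma|\le k}\mathsf L_\gamma(0)^2,\qquad P_k(l)=K_k^{-1}\sum_{|\gamma|\le k}\mathsf L_\gamma(0)\mathsf L_\gamma(l).
$$

With integrals over $[\kappa-1,\kappa+1]^q$,

$$
P_k(0)=1,\qquad K_k\int P_k^2=1,\qquad K_k\int P_kQ=Q(0)\quad\text{if }\deg Q\le k.\tag{A1}
$$

On this cube, $K_kP_k^2\le\sum_{|\gamma|\le k}\mathsf L_\gamma^2\le C(k+1)^{2q}$.

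**Lemma A1.** As $k\to\infty$,
$$
K_k\sim\frac{k^q}{q!\,\pi^q(1-\kappa^2)^{q/2}}\ \ (\kappa<1),\qquad K_k\asymp k^{2q}\ \ (\kappa=1),\qquad \ln K_k\sim2k\operatorname{arccosh}\kappa\ \ (\kappa>1).
$$
If $\kappa<1$, the probability density $K_kP_k^2$ converges weakly to the point mass at zero.

*Proof.* In the three respective cases, the classical asymptotics (Szegő 1975, chap. 8) give
$$
\sum_{n\le k}\mathsf L_n(\kappa)^2\sim \frac{k}{\pi\sqrt{1-\kappa^2}},\qquad \mathsf L_n(1)^2=n+\tfrac12,\qquad \mathsf L_n(\kappa)^{1/n}\to\kappa+\sqrt{\kappa^2-1}.
$$
Summing products over the simplex $|\gamma|\le k$ gives the first assertion.

For the second, let $i=\lfloor\sqrt k\rfloor$ and $Q(l)=P_{k-2i}(l)\{1-|l|^2/(4q)\}^i$. Then $Q(0)=1$, and (A1) gives
$$K_k\int(Q-P_k)^2=K_k\int Q^2-1\le K_k/K_{k-2i}-1\to0.$$
Moreover, $K_k\int_{|l|>\delta}Q^2\to0$ for each $\delta>0$. ∎

**Lemma A2.** Under (C2), the following statements hold almost surely.

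(a) For every continuous $h$ on $\mathcal T$, uniformly in $0\le k\le3m$,
$$
\frac1p\sum_je^{\alpha_j}h(t_j)K_kP_k(l_j)^2-\int_{\mathcal T}hwK_kP_k^2\to0 .
$$
If $\kappa<1$ and $k\to\infty$, both terms tend to $\int h(b,0)w(b,0)\,db$.

(b) For all large $p$ and every polynomial $U$ of degree at most $3m$, there is a polynomial $\tilde U$ with $\sup_{\mathcal T}|\tilde U-U|\le p^{-1/4}\|U\|_{L^2(\mathcal T)}$ such that the weights $a_j=\tilde U(t_j)/\{pw(t_j)\}$ satisfy
$$
\sum_ja_je^{\alpha_j}Q(t_j)=\int_{\mathcal T}UQ\qquad\text{whenever }\deg Q\le3m .
$$

*Proof.* The summands in (a) are bounded by a power of $\ln p$. Apply Hoeffding's inequality and the Borel–Cantelli lemma to a countable dense set of functions $h$. The limit follows from Lemma A1.

For (b), the random measure $p^{-1}\sum_je^{\alpha_j}w(t_j)^{-1}\delta_{t_j}$ has Lebesgue measure on $\mathcal T$ as its mean. Consider the product Legendre basis of degree at most $3m$. Its size and its supremum norms are bounded by powers of $\ln p$. By the same argument, its Gram matrix under the random measure is eventually within $p^{-1/3}$ of the identity in operator norm. Apply the inverse Gram matrix to the coefficients of $U$ to obtain $\tilde U$. ∎

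### A.2. The Information in a Score

Throughout this subsection, the $\alpha_j$ and $t_j$ are bounded, $r$ is fixed, $0<\eta\le1$, and

$$
S=\sum_j\varphi_j(X_j)+\eta W\in\mathbb R^r,\qquad|\varphi_j(x+1)-\varphi_j(x)|\le s_j,\qquad\sum_js_j^2\le r .
$$

This covers both linear and additive scores. Let $M(z)=\mathbb E_zS$ and $\Lambda=1+\max_j\lambda_j(z)$, and let $\rho$ be the density of $Z$.

The log-likelihood derivative in direction $u$ is $\dot\ell_u=\sum_j(t_j^\top u)(X_j-\lambda_j)$. The corresponding information in $S$ is $\mathcal I_u(z)=\mathbb E_z\{\mathbb E_z(\dot\ell_u\mid S)^2\}$. Finally, put $J=\{j:s_j\le p^{-1/4}\}$ and

$$
v=\sum_{j\in J}\partial_u\mathbb E_z\varphi_j(X_j),\qquad\Sigma=\sum_{j\in J}\operatorname{cov}_z\{\varphi_j(X_j)\}+\eta^2I_r .
$$

Note that $\sum_{j\notin J}s_j\le rp^{1/4}$.

**Lemma A3.** (a) If $\partial_uM(z)=0$ and $|F|\le1$, then $|\partial_u\mathbb E_zF(S)|\le C|u|\Lambda^2/\eta^2$.

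(b) Under (C3), for all large $p$ and all $z$ in a fixed compact set,
$$\mathcal I_u(z)\le v^\top\Sigma^{-1}v+|u|^2p^{9/10}.$$

*Proof.* Let $|F|\le1$, $\bar F(x)=\mathbb EF(x+\eta W)$, and $S_0=S-\eta W$. The first two derivatives of $\bar F$ are bounded by $C/\eta$ and $C/\eta^2$. Put $G=\mathbb E_z\nabla\bar F(S_0)$ and $\delta_j=\varphi_j(X_j)-\mathbb E_z\varphi_j(X_j)$. Then $\|\delta_j\|_4\le Cs_j\Lambda^{1/2}$.

Let $\xi_j$ be a centered real function of $X_j$. Expand $\bar F(S_0)$ about $S_0-\delta_j$, which is independent of $X_j$, and then replace $\mathbb E_z\nabla\bar F(S_0-\delta_j)$ by $G$. This gives

$$
\mathbb E_z\{\xi_jF(S)\}=\mathbb E_z(\xi_j\delta_j)^\top G+O(\|\xi_j\|_2\,s_j^2\Lambda\eta^{-2}).\tag{A2}
$$

Taking $\xi_j=(t_j^\top u)(X_j-\lambda_j)$ and summing, we obtain

$$
\partial_u\mathbb E_zF(S)=\mathbb E_z\{\dot\ell_uF(S)\}=(\partial_uM)^\top G+O(|u|\Lambda^2\eta^{-2}),\tag{A3}
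$$

which proves (a).

For (b), let $|u|=1$ and $\xi=\sum_{j\in J}\delta_j+\eta W$, whose covariance is $\Sigma$. Apply (A2) to the coordinates of $\delta_j$ for $j\in J$, and use $\mathbb E_z\{\eta WF(S)\}=\eta^2G$. This gives
$$\mathbb E_z\{\xi F(S)\}=\Sigma G+O(p^{-1/4}\eta^{-2}).$$
We have $|v-\partial_uM|\le Cp^{1/4}$ and $|\Sigma^{-1}v|\le C\sqrt p\,\eta^{-2}$. Hence (A3) implies, for every bounded $F$,

$$
\mathbb E_z\{\dot\ell_uF(S)\}\le(v^\top\Sigma^{-1}v)^{1/2}\|F(S)\|_2+Cp^{1/4}\eta^{-4}\sup|F| .
$$

Take $F(S)$ to be $\mathbb E_z(\dot\ell_u\mid S)$ clipped at $\pm p^{3/5}$. Since $\mathbb E_z\dot\ell_u^4\le Cp^2$, the left side is at least $\mathcal I_u-Cp^{4/5}$. Therefore
$$\mathcal I_u\le\tfrac12(v^\top\Sigma^{-1}v+\mathcal I_u)+p^{17/20+o(1)},$$
which proves (b). ∎

Let $u(z)$ be a $C^1$ vector field with compact support in $(-1,1)\times\mathbb R^q$. Integration by parts gives
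$$\mathbb E[\{g(S)-Y\}\{\dot\ell_{u(Z)}+\operatorname{div}(\rho u)/\rho\}]=\mathbb Eu_0(Z).$$
Conditioning on $(S,Z)$ and applying the Cauchy–Schwarz inequality yields the van Trees bound

$$
\mathbb E\{g(S)-Y\}^2\ge\frac{\{\mathbb Eu_0(Z)\}^2}{\mathbb E\,\mathcal I_{u(Z)}(Z)+C_u},\tag{A4}
$$

where $C_u=\mathbb E\{\operatorname{div}(\rho u)/\rho\}^2$ does not depend on $p$. The same bound holds with $X$ in place of $S$.

**Lemma A4.** Let $u$ be a $C^1$ field on an open subset of $(-1,1)\times\mathbb R^q$, with $u_0=1$ and $\partial_uM=0$. Suppose that its flow $\Phi$ up to time $\delta$ is defined on a set $E$, and that the time-$\delta$ map has Jacobian at least $1/2$. Suppose also that, along the trajectories, $\rho\ge\rho_0$ and $\delta|u|\Lambda^2\le c_0\eta^2$ for a sufficiently small constant $c_0$. Then every link has risk at least $\delta^2\rho_0\operatorname{vol}(E)/12$.

*Proof.* By Lemma A3(a), the laws of $S$ at $z$ and $\Phi_\delta z$ are within $1/2$ in total variation. The responses at these points differ by $\delta$, so the two conditional risks sum to at least $\delta^2/4$. Integrate over $E$ and change variables in the second term. The integrated sum is at most $3/\rho_0$ times the risk. ∎

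**Lemma A5.** Assume (C1) and (C3). Let $r=1$ and $B=[-1,1]\times[-\nu,\nu]^q$, with $1\le\nu\le\sqrt m$. Suppose that $M$ is within one, in $C^2(B)$, of a polynomial of degree $O(\ln p)$. If some link has risk at most $p^{-1+o(1)}$, then $\nabla_fM$ and $\partial_y\nabla_fM$ are bounded by $p^{o(1)}$ on $B$.

*Proof.* Suppose that $\Delta=\sup_B|\partial_{f_i}M|\ge p^\epsilon$ along a subsequence, for some $i$ and $0<\epsilon<1/2$. By Markov's inequality, $|\nabla\partial_{f_i}M|\le C\Delta\ln^2p$ on $B$. Hence $\Delta/2\le|\partial_{f_i}M|\le\Delta$ on a cube in $B$ of side $c/\ln^2p$.

On $B$, we have $\Lambda\le p^{o(1)}$, $\rho\ge p^{-o(1)}$, and $|\partial_yM|\le p^{1/2+o(1)}$. In the cube, define
$$u=e_0-(\partial_yM/\partial_{f_i}M)\,e_i,$$
so that $\partial_uM=0$ and $|u|\le p^{1/2-\epsilon+o(1)}$.

Take $\delta=p^{-1/2+\epsilon/2}$, and let $E$ be the concentric cube of half the side. Trajectories from $E$ have length at most $p^{-\epsilon/2+o(1)}$, so they remain in the larger cube. When $M$ replaces $f_i$ as a coordinate, the flow is a translation. Its Jacobian is therefore $\partial_{f_i}M(z)/\partial_{f_i}M(\Phi_\delta z)\ge1/2$.

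Lemma A4 now gives risk at least $p^{-1+\epsilon-o(1)}$, a contradiction. The bound on $\partial_y\nabla_fM$ follows from Markov's inequality. ∎

### A.3. Proof of Theorem 1

Fix $0<\epsilon<1/2$, and put $k_-=\lfloor(1-\epsilon)m\rfloor$ and $k_+=\lceil(1+\epsilon)m\rceil$. We show that, for all large $p$,

$$
cK_{k_-}\le pR_1\le CK_{k_+},\tag{A5}
$$

and that $c$ and $C$ can be replaced by $V+o(1)$ when $\kappa<1$. The theorem then follows from Lemma A1, letting $\epsilon\to0$ in cases (a) and (c).

**Step 1: Upper bound.** Given $\psi$ with $V(\psi)<\infty$, let $\mu(y)=\int\psi(b)e^{by}db$. Finiteness of $V(\psi)$ and (C1) imply that $\mu'$ has no zero in $[-1,1]$. Thus $V(\cdot)$ is continuous at $\psi$, and polynomials suffice in the infimum defining $V$. Fix such a polynomial when $\kappa<1$, and take $\psi(b)=b$ otherwise.

Let $k=k_+$, and apply Lemma A2(b) to $U(b,l)=\psi(b)K_kP_k(l)$. The resulting weights satisfy $\max_j|a_j|\le p^{-1+o(1)}$. After rescaling, the observed score is $S=a^\top X+\eta|a|W$. By (A1),

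$$
\sum_ja_je^{\alpha_j}T_k(t_j^\top z)=\int\psi(b)T_k(by)\,db .
$$

Taylor's theorem and the moments of the normal distribution give

$$
\Big\|\sup_{t\in\mathcal T}\big|e^{t^\top Z}-T_k(t^\top Z)\big|\Big\|_4\le C^kk^{-k/2}.\tag{A6}
$$

Consequently, $\|M(Z)-\mu(Y)\|_4\le p^{-(1+\epsilon)/2+o(1)}$, where $M(z)=\mathbb E_zS$. Also, $\|S-M(Z)\|_4\le p^{-1/2+o(1)}$.

Let $g$ extend $\mu^{-1}$ to the line with bounded first and second derivatives. Then

$$
\left\|g(S)-Y-\frac{S-M(Z)}{\mu'(Y)}\right\|_2=o(p^{-1/2}).
$$

With $h(t)=\mathbb E\{e^{t^\top Z}/\mu'(Y)^2\}$, the mean square of the fraction is
$$\sum_ja_j^2e^{\alpha_j}h(t_j)+O(\eta^2|a|^2).$$
By Lemma A2, this is $O(K_k/p)$, and it equals $\{V(\psi)+o(1)\}K_k/p$ when $\kappa<1$. This proves the upper bounds. In particular, $R_1\le p^{-1+o(1)}$.

**Step 2: An accurate score has small moments.** Now let $k=k_-$. Take a unit vector $a$ and a link with risk $\{1+o(1)\}R_1$, so that $M(z)=\sum_ja_j\lambda_j(z)$. Put $D=\lceil3m\rceil$ and

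$$
\tilde M(y,f)=\sum_ja_je^{\alpha_j}T_D(b_jy)T_D(l_j^\top f).
$$

On $B=[-1,1]\times[-\sqrt m,\sqrt m]^q$, the $C^2$ distance from $M$ to $\tilde M$ is at most $\sqrt p\,C^Dm^{D/2}/D!=o(1)$. Lemma A5 therefore bounds $\partial_y\partial_{f_i}M$ and $\partial_y\partial_{f_i}\tilde M$ by $p^{o(1)}$ on $B$.

For fixed $y$ and $|\beta|<D$, the coefficient of $f^\beta$ in $\partial_y\partial_{f_i}\tilde M$ is
$$\frac1{\beta!}\sum_ja_jb_je^{\alpha_j}T_{D-1}(b_jy)\,l_j^{\beta+e_i}.$$
Rescaling $f$ by $\sqrt m$ and using the coefficient bound shows that this is at most $p^{o(1)}m^{-|\beta|/2}$ in absolute value. Since $\beta!\le m^{|\beta|}$ for $|\beta|<k$, we obtain, uniformly in $y\in[-1,1]$,

$$
\Big|\sum_ja_jb_j\lambda_j(y,0)\,l_j^\gamma\Big|\le p^{o(1)}m^{k/2}\le p^{(1-\epsilon)/2+o(1)},\qquad1\le|\gamma|\le k.\tag{A7}
$$

The polynomial $P_k-1$ has no constant term, and the absolute values of its coefficients sum to at most $C^k$. Also, $|\partial_yM(y,f)-\partial_yM(y,0)|\le p^{o(1)}$ on $B$. We may therefore insert $P_k(l_j)$ into the sum defining $\partial_yM(y,0)$, by (A7). Discarding indices outside $J$ costs at most $p^{1/4+o(1)}$. Thus, for $u=e_0$ and $z$ in a fixed compact subset of $[-1,1]\times\mathbb R^q$,

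$$
v(z)=\sum_{j\in J}a_jb_j\lambda_j(y,0)P_k(l_j)+O(p^{1/2-\epsilon/3}).\tag{A8}
$$

Here $\Sigma(z)=\sum_{j\in J}a_j^2\lambda_j(z)+\eta^2$. The Cauchy–Schwarz inequality, Lemma A2(a), and Lemma A3(b) give $\mathcal I_{e_0}(z)\le Cp/K_k$ on compact sets. The remainders are absorbed because $K_k$ and $1/\eta$ are $p^{o(1)}$. Applying (A4) to $u=\chi e_0$, for a fixed bump function $\chi$, proves the lower bound in (A5).

**Step 3: The constant.** Let $\kappa<1$, and pass to a subsequence attaining $\liminf pR_1/K_k$. Define linear functionals on $C(\mathcal T)$ by

$$
\mathcal A_p(h)=\left\{\frac{K_k}{p\Sigma(0)}\right\}^{1/2}\sum_{j\in J}a_je^{\alpha_j}P_k(l_j)h(t_j).
$$

For each $z$ and $h$, the Cauchy–Schwarz inequality and Lemma A2(a) give

$$
\mathcal A_p(h)^2\le\frac{\Sigma(z)}{\Sigma(0)}\left\{\int h(b,0)^2e^{-by}w(b,0)\,db+o(1)\right\}.\tag{A9}
$$

The functionals are uniformly bounded, so they converge pointwise along a further subsequence. By (A9) at $z=0$, the limit has the form $h\mapsto\int\psi(b)h(b,0)\,db$ with $\psi\in L^2[-1,1]$. Optimizing over $h$ in (A9) gives

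$$
\int\psi(b)^2e^{by}w(b,0)^{-1}db\le\liminf\Sigma(z)/\Sigma(0).
$$

Now take $h(b,l)=be^{by}$ and use (A8) and Lemma A3(b). This yields

$$
\limsup\frac{K_k}p\,\mathcal I_{e_0}(z)\le \iota(y):=\frac{\{\int b\psi(b)e^{by}db\}^2}{\int\psi(b)^2e^{by}w(b,0)^{-1}db}.
$$

If $\psi=0$, the bound holds with $\iota=0$, because $\Sigma(z)/\Sigma(0)$ is bounded below on compact sets.

Step 2 supplies the domination needed for the reverse Fatou lemma. Hence (A4) gives
$$\liminf pR_1/K_k\ge\{\mathbb E\chi(Z)\}^2/\mathbb E\{\chi(Z)^2\iota(Y)\}$$
for every smooth $\chi$ with compact support in $(-1,1)\times\mathbb R^q$ and nonzero mean. Let $\chi$ approximate $1/(\iota+\delta)$, and then let $\delta\downarrow0$. The resulting bound is $\mathbb E\{1/\iota(Y)\}\ge V$. ∎

### A.4. Proof of Theorem 2

**Part (a).** Put $\Psi(z)=p^{-1}\sum_j\lambda_j(z)$ and $H_p=\nabla^2\Psi$. Almost surely, $H_p\to H$ uniformly on compact sets, and $H_p(z)\succeq ce^{-C|z|}I$ for all $z$ and all large $p$.

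From the perturbed scores in the stated span, we can form $\bar S$, equal to $p^{-1}\sum_jt_jX_j$ plus Gaussian noise with covariance $O(\eta^2/p)$. Solve $\nabla\Psi(\hat z)=\bar S$, and predict by $\hat z_0$ clipped to $[-1,1]$. Predict zero if there is no solution.

Moment bounds show that, outside an event of probability $o(1/p)$, both $|Z|\le2\sqrt{\ln p}$ and $|\bar S-\nabla\Psi(Z)|\le p^{-2/5}$. Within distance one of such a $Z$, the matrix $H_p^{-1}$ and the third derivatives of $\Psi$ are bounded by $p^{o(1)}$. The inverse function theorem gives

$$
\hat z-Z=H_p(Z)^{-1}\{\bar S-\nabla\Psi(Z)\}+O(p^{-4/5+o(1)}).
$$

Coordinate $0$ of the linear term has mean square $p^{-1}\{\mathbb E[H_p(Z)^{-1}]_{00}+O(\eta^2)\}$. Dominated convergence gives $\limsup pR_{q+1}\le V_*$.

Let $u^*(z)=H(z)^{-1}e_0$, so that $u^{*\top}Hu^*=u_0^*$. Apply (A4) to the full data, with $u=\chi u^*$ and smooth cutoffs $\chi\uparrow1$. This gives $\liminf pR_X\ge V_*$. Since $R_X\le R_{q+1}$, part (a) follows.

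**Part (b).** We first show that no nonzero $\theta$ satisfies $\theta^\top u^*(z)=0$ on an open set. By analyticity, such an identity would hold on all of $\mathbb R^{q+1}$.

Consider a vertex $\tau=(\pm1,\kappa+1,\dots,\kappa+1)$ of $\mathcal T$. Take $z=s(\pm d_0,d_1,\dots,d_q)$ with the same sign, all $d_i>0$, and $s\to\infty$. Under the density proportional to $e^{t^\top z}w(t)$, the vector $s(t-\tau)$ converges, with all moments, to independent signed exponential variables with rates $d_i$. Hence the mean of $t$ tends to $\tau$, and $s^2$ times its covariance tends to $\Gamma^{-1}$, where $\Gamma=\operatorname{diag}(d_i^2)$.

By the Sherman–Morrison formula, a positive multiple of $H(z)^{-1}$ tends to
$$\Gamma-\Gamma\tau\tau^\top\Gamma/(\tau^\top\Gamma\tau).$$
Thus $\theta_0\,\tau^\top\Gamma\tau=\tau_0\,\theta^\top\Gamma\tau$ for every positive diagonal $\Gamma$. It follows that $\theta_0(\kappa+1)=\tau_0\theta_i$ for $i\ge1$. Using both signs of $\tau_0$ gives $\theta=0$.

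With $B_0=[-1/2,1/2]^{q+1}$, compactness of the sphere now gives

$$
\min_{|\theta|=1}\mathbb E[\{\theta^\top u^*(Z)\}^2\,1(Z\in B_0)]>0.\tag{A10}
$$

Take any $A$ with $q$ orthonormal columns. Let $A_J$ be $A$ with its rows outside $J$ set to zero, and let $\mathbf T$ be the matrix with rows $t_j^\top$. Since $v^\top\Sigma^{-1}v=\max_x(2x^\top v-x^\top\Sigma x)$,

$$
v^\top\Sigma^{-1}v\le p\,u^\top H_p(z)u-\min_x\sum_j\lambda_j(z)(\mathbf Tu-A_Jx)_j^2 .
$$

The column space of $\mathbf T$ has dimension $q+1$, so it contains a nonzero vector orthogonal to the columns of $A_J$. Project on that vector, and recall that $\mathbf T^\top\mathbf T/p$ has a positive definite limit. For $z\in B_0$, the minimum is then at least $cp(\theta^\top u)^2$, where $\theta$ is a unit vector that does not depend on $z$ or $u$.

Let $u=\chi u^*$, where $0\le\chi\le1$ and $\chi=1$ on $B_0$. By (A10) and Lemma A3(b),
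$$\mathbb E\,\mathcal I_{u(Z)}(Z)\le p\{V_*-c_1+o(1)\},$$
with $0<c_1<V_*$ independent of $A$ and $\chi$. Apply (A4) and let $\chi\uparrow1$ to obtain $\liminf pR_q\ge V_*^2/(V_*-c_1)>V_*$.

**Part (c).** Apply Lemma A2(b) to $U=1$ and $U=b$. The weights are $O(1/p)$. Let $S_1$ and $S_2$ be the corresponding perturbed scores, and put $N(z)=\int_{\mathcal T}e^{t^\top z}dt$. Because $\mathcal T$ is a product,

$$
\int_{\mathcal T}be^{t^\top z}dt=N(z)(\coth y-1/y).
$$

By (A6) with $k=\lceil2m\rceil$ and Poisson moment bounds, the errors
$$E_1=S_1-N(Z),\qquad E_2=S_2-N(Z)(\coth Y-1/Y)$$
have $L^4$ norms $O(p^{-1/2})$.

The function $\coth y-1/y$, extended continuously at zero, has a positive derivative. Clip $S_2/S_1$ to the image of $[-1,1]$ and invert this function. The prediction error is at most $C(|E_1|+|E_2|)/N(Z)$; when $|E_1|>N(Z)/2$, this holds because the error is at most two. Since $N(z)\ge ce^{-C|z|}$, the Cauchy–Schwarz inequality gives $R_2\le C/p$. ∎

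### A.5. Proof of Theorem 3

Since $R_{\rm add}\le R_1$, it suffices to consider scores with risk at most $p^{-1+o(1)}$. We may assume that $\varphi_j(0)=0$.

Let $\psi_j(\lambda)=e^{-\lambda}\sum_x\varphi_j(x)\lambda^x/x!$. This function is entire, and $|\psi_j'(\lambda)|\le s_je^{2|\lambda|}$. Hence $M(z)=\sum_j\psi_j\{\lambda_j(z)\}$ is entire, with

$$
|M(z)|+|\partial_yM(z)|\le\sqrt p\,\exp(Ce^{C|\operatorname{Re}z|}).\tag{A11}
$$

By Cauchy's estimates, a Taylor polynomial of degree $O(\ln p)$ satisfies the hypothesis of Lemma A5 on $B=[-1,1]^{q+1}$. Therefore $|\partial_yM(y,f)-\partial_yM(y,0)|\le p^{o(1)}$ on $B$.

**Continuation to imaginary factors.** Fix $y\in[-1,1]$ and a unit vector $\theta\in\mathbb R^q$, and put

$$
G(\zeta)=p^{-1/2}\{\partial_yM(y,\zeta\theta)-\partial_yM(y,0)\}.
$$

Then $|G|\le p^{-1/3}$ on $[-1,1]$. By (A11), $\ln|G|\le(\ln p)^{1/4}$ on the strip $|\operatorname{Re}\zeta|\le L$, where $L=c\ln\ln p$ and $c$ is small.

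Let $\omega$ be the harmonic measure of $[-1,1]$ in the strip slit along this segment. By domain monotonicity, $\omega(i\sigma)\ge c$ for $0<|\sigma|\le1$. For $|\sigma|\ge1$, Harnack's inequality gives $|d\ln\omega(i\sigma)/d\sigma|\le2/\min(|\sigma|,L)$. Thus, for large $p$,

$$
\omega(i\sigma)\ge cL^{-2}e^{-2|\sigma|/L}\ge(\ln p)^{-1/2},\qquad 0<|\sigma|\le\Omega:=\tfrac15L\ln\ln p .
$$

The two-constants theorem bounds $\ln|G|$ by the average of its two boundary bounds, weighted by harmonic measure (Ransford 1995). It follows that, for $z\in B$ and real $x$ with $|x|\le\Omega$,

$$
\partial_yM(z)=\partial_yM(y,ix)+O\big(\sqrt p\,e^{-\sqrt{\ln p}/4}\big).\tag{A12}
$$

**Averaging.** Fix $z\in B$, and let $\sigma_j^2=\operatorname{var}_z\varphi_j(X_j)$. Writing $\lambda_j=\lambda_j(z)$, we have

$$
\psi_j(\lambda)-\psi_j(\lambda_j)=\mathbb E_z\{\delta_j(\lambda/\lambda_j)^{X_j}e^{\lambda_j-\lambda}\}=O(\sigma_j),
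$$

uniformly on bounded sets of complex $\lambda$. Write $\lambda\psi_j'(\lambda)=\sum_{n\ge1}c_{jn}\lambda^n$. Cauchy's estimates give $\sum_n|c_{jn}|\lambda_j(y,0)^n\le C\sigma_j$. Moreover,

$$
\partial_yM(y,ix)=\sum_jb_j\sum_{n\ge1}c_{jn}\lambda_j(y,0)^ne^{in\,l_j^\top x}.
$$

Average (A12) over $x$, using a fixed smooth density on the unit ball dilated by $\Omega$. For every $n\ge1$, the average of $e^{in\,l_j^\top x}$ has modulus at most $C(1+\Omega|l_j|)^{-q}$. The density of $l_j$ is bounded, so Hoeffding's inequality gives
$$\sum_j(1+\Omega|l_j|)^{-2q}\le Cp\,\Omega^{-q}$$
for all large $p$, almost surely. Indices outside $J$ contribute $O(p^{1/4})$. For $u=e_0$, the Cauchy–Schwarz inequality now yields

$$
|v(z)|\le C\{\Sigma(z)\,p\,\Omega^{-q}\}^{1/2}+C\sqrt p\,e^{-\sqrt{\ln p}/4}.
$$

Since $\Sigma(z)\ge\eta^2\ge(\ln p)^{-C}$, Lemma A3(b) gives $\mathcal I_{e_0}\le Cp\,\Omega^{-q}$ on $B$. By (A4), $R_{\rm add}\ge c\,\Omega^q/p$, and $\Omega\asymp(\ln\ln p)^2$. ∎

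### A.6. Proof of Theorem 4

Let $\tau_1,\dots,\tau_K$ be the possible values of $t_j$. Let $\mathbf L$ be the $K\times q$ matrix of their factor loadings, and put $\mathcal E(z)=(e^{\tau_k^\top z})_{k\le K}$.

The mean of any $q$ linear scores is $D_0\mathcal E(z)$ for some $q\times K$ matrix $D_0$. Choose a $q\times K$ matrix $D$ with orthonormal rows whose row space contains that of $D_0$. By the Cauchy–Binet formula,

$$
\det\partial_f\{D\mathcal E(z)\}=\sum_{|I|=q}\det(D_I)\det(\mathbf L_I)\exp\Big(\sum_{k\in I}\tau_k^\top z\Big).\tag{A13}
$$

Every $\det(\mathbf L_I)$ is nonzero. Choose $z^\circ$ so that the weights $\tau_k^\top z^\circ$ are distinct. The greedy algorithm then shows that exactly one set $I$ with $\det(D_I)\ne0$ has the largest total weight. Its term dominates (A13) at $z=sz^\circ$ as $s\to\infty$. Thus (A13) is not identically zero, and by analyticity it is nonzero somewhere in $[-1/2,1/2]^{q+1}$.

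The set of possible $D$ is compact. Hence there is $c>0$ such that, for every $D$, the determinant has absolute value at least $c$ on some ball of radius $c$ in $(-1,1)^{q+1}$. On this ball, define

$$
u=\big(1,\ -\{\partial_f(D\mathcal E)\}^{-1}\partial_y(D\mathcal E)\big).
$$

This field satisfies $\partial_uM=0$ and is bounded in $C^1$, uniformly in $D$. On the ball, $\Lambda$ is bounded and $\rho$ is bounded below. Apply Lemma A4 with $E$ the concentric ball of half the radius and $\delta$ a small multiple of $\eta^2$. This gives $R_q\ge c\eta^4$. ∎

## References

Borwein, P., and Erdélyi, T. (1995), *Polynomials and Polynomial Inequalities*, New York: Springer.

Cook, R. D., and Forzani, L. (2008), "Principal Fitted Components for Dimension Reduction in Regression," *Statistical Science*, 23, 485–501.

Cook, R. D., Forzani, L., and Rothman, A. J. (2012), "Estimating Sufficient Reductions of the Predictors in Abundant High-Dimensional Regressions," *The Annals of Statistics*, 40, 353–384.

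Cook, R. D., and Li, L. (2009), "Dimension Reduction in Regressions with Exponential Family Predictors," *Journal of Computational and Graphical Statistics*, 18, 774–791.

Donoho, D. L., and Liu, R. C. (1991), "Geometrizing Rates of Convergence, II," *The Annals of Statistics*, 19, 633–667.

Gasser, T., Müller, H.-G., and Mammitzsch, V. (1985), "Kernels for Nonparametric Curve Estimation," *Journal of the Royal Statistical Society*, Series B, 47, 238–252.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Huang, D., Tian, S., and Lin, Q. (2023), "On the Structural Dimension of Sliced Inverse Regression," arXiv:2305.04340.

Pang, D., Zhao, H., and Wang, T. (2024), "Factor Augmented Inverse Regression and its Application to Microbiome Data Analysis," *Journal of the American Statistical Association*, 119, 1957–1967.

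Polyanskiy, Y., and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Polyanskiy, Y., and Wu, Y. (2021), "Sharp Regret Bounds for Empirical Bayes and Compound Decision Problems," arXiv:2109.03943.

Ransford, T. (1995), *Potential Theory in the Complex Plane*, Cambridge: Cambridge University Press.

Stein, C. (1972), "A Bound for the Error in the Normal Approximation to the Distribution of a Sum of Dependent Random Variables," in *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 2), pp. 583–602.

Szegő, G. (1975), *Orthogonal Polynomials* (4th ed.), Providence, RI: American Mathematical Society.

Taddy, M. (2013), "Multinomial Inverse Regression for Text Analysis," *Journal of the American Statistical Association*, 108, 755–770.

Wang, Z., Xu, P., Zhao, H., and Wang, T. (2025), "Data Thinning for Poisson Factor Models and its Applications," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2025.2546577.
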